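# Static Screening Reduces Minibatch Sinkhorn Problems to Linear Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A static screening test discards part of an optimization problem before it is solved. We construct such a test for regularized optimal transport between minibatches of $b$ i.i.d. points from fixed distributions. The distributions are arbitrary, the cost is any function with values in $[0,1]$, and the regularization $\eta$ is any number in $[0,1]$. We show that there are fixed upper bounds on the dual potentials, one number per point, under which the $b^2$ terms of the dual can be replaced by an expected $O(b/\varepsilon^6)$ terms, with expected additive error $\varepsilon$. The hidden constant is absolute. At $\eta=0$ the test is safe: on every batch, the bounds imply all discarded constraints. For $N$ marginals, fixed bounds on partial sums of potentials reduce the $b^N$ terms to an expected $O(b)$, with a constant that depends only on $N$ and $\varepsilon$. The proofs rest on a variance inequality for potentials computed with a quadratic penalty and slightly randomized masses.

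## 1 Introduction

Learning pipelines rarely solve one optimal transport (OT) problem. They solve a long sequence of them, often between random minibatches of the same data (Genevay et al., 2018; Fatras et al., 2020; Pooladian et al., 2023). With batches of size $b$, each iteration of the Sinkhorn algorithm (Cuturi, 2013) handles $b^2$ entries. With $N$ marginals, as in barycenter problems (Agueh and Carlier, 2011; Benamou et al., 2015), the problem has $b^N$ entries.

Alaya et al. (2019) proposed to shrink such problems by *static screening*, an idea from sparse regression (El Ghaoui et al., 2010). Their Screenkhorn algorithm imposes lower bounds on the dual variables, identifies variables that must sit at the bound, and optimizes the others. Its error estimates contain inverse powers of the smallest retained kernel entry, so they can grow exponentially as $\eta$ decreases. This leaves a basic question. Can bounds on the dual variables, chosen in advance, remove almost all of an OT problem with a guarantee that holds for every cost and at small regularization?

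Other reductions work on one instance at a time. Examples are kernel truncation at the current potentials (Schmitzer, 2016), safe screening for unbalanced OT (Su et al., 2023), and importance sampling of the kernel (Li et al., 2023). Potentials learned from past instances have been used as warm starts (Dinitz et al., 2021; Amos et al., 2023), whose benefit depends on the quality of the prediction. We assume nothing about how predictable the potentials are.

The closest theory is that of stochastic matching (Blum et al., 2015). There one selects a sparse subgraph that still contains a nearly optimal matching after each edge survives with probability $p$. Following Behnezhad et al. (2020) and Azarmehr et al. (2024), degree linear in $1/p$ was reached by Behnezhad (2026) and, for weighted graphs, in arXiv:2612.26918. Ahmadian et al. (2026) study sparsification under independent vertex arrivals. From this literature we take the idea of replacing an optimal solution by one whose coordinates are nearly independent. Concentration of dual solutions is also used for coresets by Prabhu et al. (2026).

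The stochastic matching theorems are primal statements about retained edges. Screening asks for something different, namely fixed dual bounds that account for every discarded entry. We know of no earlier result of this kind that holds for arbitrary bounded costs uniformly in $\eta$, even for two marginals.

We answer the question for i.i.d. minibatches, costs in $[0,1]$ and $\eta\in[0,1]$. Our contributions are as follows.

- For two marginals, a fixed ceiling on each potential leaves an expected $O(\varepsilon^{-6})$ entries per row, with expected additive error $\varepsilon$ (Theorem 1). The constant does not depend on $b$, $\eta$, the cost or the underlying spaces.
- For each fixed $N$, ceilings on partial sums of potentials reduce the $b^N$ entries to an expected $\mathrm{poly}(1/\varepsilon)\,b$ terms (Theorem 2). At $\eta=0$, these few inequalities imply all $b^N$ constraints.
- For $\eta>0$ we bound the error of the resulting plan and its marginal violations (Proposition 1). The ceilings can be computed from sampled batches, and the screened problem can be solved to accuracy $\varepsilon$ in expected time linear in $b$ (Proposition 2).
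- At $\eta=0$, for small $\varepsilon$ and $b\gtrsim\varepsilon^{-2}$, bounded ceilings on single potentials must leave $\Omega(b/\varepsilon^2)$ entries in the worst case (Proposition 3).

The cost and the distributions must stay fixed from batch to batch. Our bounds concern the size of the problem that remains. Applying the test still takes one pass over the entries in general, as does the test of Screenkhorn. At $\eta=0$ we return potentials and a value, not a plan.

Section 2 fixes the setting, Section 3 constructs the test, and Section 4 states the guarantees. The proofs are in the supplementary material.

*Notation.* We write $y_+=\max(y,0)$ and $f(S)=\sum_{v\in S}f_v$. The letter $C$ denotes constants that depend only on $N$ and may change between lines. All functions are measurable.

## 2 Regularized discrete OT on minibatches

**Minibatches.** Fix probability spaces $(X_k,\mu_k)$ for $k=1,\dots,N$, a cost $c:X_1\times\dots\times X_N\to[0,1]$, a batch size $b\ge1$ and $\eta\in[0,1]$. The set of *slots* is $V=\{1,\dots,N\}\times\{1,\dots,b\}$, and the slot $(k,i)$ has *color* $k$. A minibatch $x$ assigns independent points $x_v$ to the slots, with law $\mu_k$ in color $k$.

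A *face* is a nonempty set $S$ of slots with distinct colors. Its *pattern* is $x_S=(x_v)_{v\in S}$, viewed as a tuple indexed by colors. An *entry* $e$ is a face of size $N$, and its cost is $c_e=c(x_e)$. When $N=2$, the entries are those of the usual $b\times b$ cost matrix.

**Sinkhorn divergence.** We consider
$$
\mathcal S_\eta(x)=\min\Big\{\sum_e c_eP_e+\eta\sum_eP_e\log(b^NP_e)\ :\ P\ge0,\ \sum_{e\ni v}P_e=\frac1b\ \text{ for all } v\Big\}.
$$
It differs from the usual entropy-penalized value by a constant, and it lies in $[0,1]$.

**Dual of Sinkhorn divergence.** By duality, $\mathcal S_\eta=\max_{f\in\mathbb R^V}D(f)$. For $\eta>0$,
$$
D(f)=\frac1b\sum_vf_v+\eta-\eta\sum_eP_e(f),\qquad P_e(f)=b^{-N}\exp\frac{f(e)-c_e}{\eta}.\tag{1}
$$
For $\eta=0$, we set $D(f)=b^{-1}\sum_vf_v$ if $f(e)\le c_e$ for all entries, and $D(f)=-\infty$ otherwise.

## 3 Screened dual of Sinkhorn divergence

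**Motivation.** Take $N=2$ and $\eta=0$. If we impose ceilings $f_v\le\theta(x_v)$, then an entry $\{u,v\}$ can be discarded whenever $\theta(x_u)+\theta(x_v)\le c(x_u,x_v)$. Low ceilings discard many entries but lose value.

One might place each ceiling near the top of the range of the optimal potential at that point. This fails. Let both measures be uniform on $\{1,2\}$, with cost $\mathbf 1[x\ne y]$. All optimal potentials switch together between two states, according to which side has a surplus of points of type 1. Ceilings that admit both states leave a constant fraction of the entries. Yet the switch is worth only $O(b^{-1/2})$ in expected value. We therefore first construct nearly optimal potentials that cannot switch collectively.

**Rehearsal potentials.** Fix $\delta\in(0,1/2]$ and put $L=3N-1$. For $\eta>0$, let
$$
\psi(y)=\eta\,b^{1-N}\exp\big(\max(y,-N-1)/\eta\big).
$$
For $\eta=0$, let $\psi$ be $0$ on $(-\infty,0]$ and $+\infty$ elsewhere. Given masses $m\in[0,1]^V$, define
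$$
g(x,m)=\operatorname*{arg\,max}_{f\in[-L,2]^V}\ \sum_v\Big[m_v(f_v+L)-\frac\delta2(f_v+L)^2\Big]-\sum_e\psi\big(f(e)-c_e\big).\tag{2}
$$
The masses are independent of each other and of $x$. Each equals $1$ with probability $1-\delta$, and is uniform on $[0,1]$ otherwise. Problem (2) is used only to choose the ceilings.

**Lemma 1.** *The potentials $g=g(x,m)$ have the following properties.*

*(a) $\|g(x,m)-g(x,m')\|_2\le\|m-m'\|_2/\delta$.*

*(b) If $m_v=0$, then $g$ does not depend on $x_v$.*

*(c) If $\eta=0$, then $g(e)\le c_e$ for all $e$. If $\eta>0$, then $\sum_{e\ni v}bP_e(g)\le2$ for all $v$.*

*(d) $\mathbb E[\mathcal S_\eta-D(g)]\le C\delta$.*

Property (a) is the familiar stability given by a quadratic penalty (Bousquet and Elisseeff, 2002). On a discrete cube, a Euclidean Lipschitz bound does not give dimension-free concentration. The random masses remove this obstacle, because they join the presence of a point to its absence by a continuous path.

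**Calibrated ceilings.** Given a pattern $z$, let $\mathbb E_z$ and $\mathbb P_z$ refer to the experiment in which a face $S$ with the colors of $z$ is placed at $x_S=z$. All other points and all masses remain random. By symmetry, the choice of $S$ does not affect the law of $g(S)$.

Fix levels $\delta=\delta_1\ge\delta_2\ge\dots\ge\delta_N>0$. A function $\theta$ on patterns is *calibrated* if every pattern $z$ of size $s$ satisfies
$$
\delta_s\le\mathbb E_z\big(g(S)-\theta(z)\big)_+\le2\delta_s.\tag{3}
$$
Such a function exists, since the expectation decreases continuously from $+\infty$ to $0$ as the ceiling rises. It does not depend on the batch to be solved.

Put $B=N(3N+1)+1$. Since $-sL\le g(S)\le2s$, condition (3) gives $\theta(z)\ge-sL-1$, and hence
$$
-3Ns\le\theta(z)<2s,\qquad (g(S)-\theta(z))_+\le B,\qquad \mathbb P_z\big(g(S)>\theta(z)\big)\ge\delta_s/B.\tag{4}
$$

**Static screening test.** Each of the two tests below defines a polytope $\mathcal P(x)$ and numbers $\omega_e$ such that $f(e)\le\omega_e$ on $\mathcal P(x)$.

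The *point test*, for $N=2$, needs ceilings only for single points:
$$
\mathcal P(x)=\{f:\ -6\le f_v\le\theta(x_v)\ \text{ for all }v\},\qquad \omega_{\{u,v\}}=\theta(x_u)+\theta(x_v).
$$

When $N\ge3$, one strongly dependent pair of potentials lies in $b^{N-2}$ entries, so we also bound partial sums. Call a pattern $z$ *reducible* if it splits into two nonempty parts $z',z''$ with $\theta(z')+\theta(z'')\le\theta(z)$. All other patterns, including single points, are *irreducible*. A face is irreducible if its pattern is. The *face test* is
$$
\mathcal P(x)=\{f\in[-3N,\infty)^V:\ f(S)\le\theta(x_S)\ \text{ for all irreducible faces }S\},\qquad\omega_e=\theta(x_e).
$$
By induction on $|S|$, every $f\in\mathcal P(x)$ satisfies $f(S)\le\theta(x_S)$ for *all* faces.

**The screened problem.** Given a parameter $\kappa>0$, keep each entry independently with probability
$$
s_e=\begin{cases}\min(1,\kappa Q_e),\ \text{ where } Q_e=b^{1-N}\exp\big((\omega_e-c_e)/\eta\big), & \eta>0,\\[2pt] \mathbf 1[\omega_e>c_e], & \eta=0.\end{cases}\tag{5}
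$$
For $\eta>0$, the screened dual is
$$
\widetilde{\mathcal S}_\eta=\max_{f\in\mathcal P(x)}\widetilde D(f),\qquad \widetilde D(f)=\frac1b\sum_vf_v+\eta-\eta\sum_{e\text{ kept}}\frac{P_e(f)}{s_e}.\tag{6}
$$
For $\eta=0$, we define $\widetilde D$ like $D$, with the constraints of the kept entries only. The *size* of (6) is the number of kept entries plus the number of upper bounds defining $\mathcal P(x)$.

> **Algorithm 1: Static screening for minibatches**
>
> *Once:* compute calibrated ceilings $\theta$ from rehearsal problems (2).
>
> *For each batch:*
> 1. Form $\mathcal P(x)$ and keep entries according to (5).
> 2. Compute a maximizer $\hat f$ of (6).
> 3. Return $\hat f$ and $\widetilde{\mathcal S}_\eta$. If $\eta>0$, the potentials specify the plan $P(\hat f)$.

## 4 Theoretical analysis and guarantees

Expectations below are over the batch and the choices in (5). The spaces, the distributions, the cost $c\in[0,1]$, the batch size and $\eta\in[0,1]$ are arbitrary.

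**Theorem 1 (two marginals).** *There is an absolute constant $C_0$ with the following property. Let $\varepsilon\in(0,1]$, $\delta=\varepsilon/C_0$ and $\kappa=\delta^{-4}$, and apply the point test with any ceilings calibrated on single points.*

*(i) For every slot and every position of its point, the expected number of kept entries containing that slot is $O(\varepsilon^{-6})$.*

*(ii) $\mathbb E|\mathcal S_\eta-\widetilde{\mathcal S}_\eta|\le\varepsilon$ and $\mathbb E[\mathcal S_\eta-D(\hat f)]\le\varepsilon$.*

*(iii) If $\eta=0$, then on every batch each feasible point of the screened problem is feasible for the full dual.*

For uniform distributions on $n$ points and $\eta=0$, part (i) says that only $O(\varepsilon^{-6}n/b)$ entries in each row of the full cost matrix survive. They can be listed once for all batches.

**Theorem 2 (any number of marginals).** *For every $N\ge2$ and $\varepsilon\in(0,1]$, there are levels $\delta_1,\dots,\delta_N$ and a parameter $\kappa$, depending only on $N$ and $\varepsilon$, with the following property. For any calibrated ceilings, the face test gives a screened problem of expected size at most*
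$$
C\,\varepsilon^{-p_N}\,b,\qquad\text{where } p_N\le7^NN!,
$$
*and conclusions (ii) and (iii) of Theorem 1 hold.*

Both theorems come from one inequality. It says that an event of moderate probability cannot suppress the excesses of many potentials at once.

**Lemma 2 (decoupling).** *Fix a pattern $z$, a nonempty set $J$ of colors not used by $z$, and a function $a$ from patterns on $J$ to $[0,1]$. Suppose that $\theta$ is calibrated on patterns of size $|J|$. With $R$ ranging over the faces with color set $J$, put*
$$
G=\sum_Ra(x_R)\big(g(R)-\theta(x_R)\big)_+,\qquad d_v=\sum_{R\ni v}a(x_R),
$$
*and let $\lambda=\mathbb E\sum_Ra(x_R)$ and $\sigma^2=\mathbb E\sum_vd_v^2$. Then every event $A$ with $\mathbb P_z(A)\ge\pi>0$ satisfies*
$$
\mathbb E_z[G\mid A]\ \ge\ \delta_{|J|}\,\lambda-\frac{C\sigma}{\sqrt{\pi\delta^3}}.
$$

For $\eta>0$, the guarantee on the dual objective transfers to the plan.

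**Proposition 1.** *Let $\eta>0$, let $P^\star$ be the optimal plan of the batch, and suppose that $\mathbb E[\mathcal S_\eta-D(\hat f)]\le\varepsilon$. Then*
$$
\mathbb E\|P(\hat f)-P^\star\|_1\le\sqrt{2\varepsilon/\eta}+\frac{4\varepsilon}{3\eta}.
$$
*The same bound holds for the expected $\ell_1$ violation of each marginal.*

Thus, for two marginals, an expected plan error of $O(\tau)$, with $\tau\le1$, needs $O((\eta\tau^2)^{-6})$ entries per row. The dependence on $1/\eta$ is polynomial.

**Proposition 2.** *(a) A ceiling satisfying (3) for a given pattern of size $s$ can be found, with probability at least $1-\beta$, by solving $O_N(\delta_s^{-2}\log(2/\beta))$ rehearsal problems. If $N=2$ and both distributions are uniform on $n\ge\max(b,2)$ points, then $O((n/b)\,\varepsilon^{-2}\log n)$ rehearsal problems give all the ceilings of Theorem 1 with probability at least $1-1/n$.*

*(b) Suppose that (6) has been formed and has expected size at most $\Delta b$. Then an expected $O_N(\Delta^3b/\varepsilon^2)$ arithmetic operations and evaluations of $\exp$ and $\log$ produce $f\in\mathcal P(x)$ with $\mathbb E[\widetilde{\mathcal S}_\eta-\widetilde D(f)]\le\varepsilon$. In the setting of either theorem, this point satisfies $\mathbb E[\mathcal S_\eta-D(f)]\le2\varepsilon$.*

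Finally, the linear dependence on $b$ and a polynomial dependence on $1/\varepsilon$ are both necessary for a point test.

**Proposition 3.** *Let $N=2$, $\eta=0$, $\varepsilon\le1/16$ and $b\ge1/(64\varepsilon^2)$. There are distributions and a cost with the following property. Let $\theta\le2$ be any real ceilings on single points such that*
$$
\mathbb E\big[\mathcal S_0-\max\{D(f):f_v\le\theta(x_v)\text{ for all }v\}\big]\le\varepsilon .
$$
*Then the expected number of entries with $\theta(x_u)+\theta(x_v)>c(x_u,x_v)$ is at least $b/(2048\,\varepsilon^2)$.*

For $b\ge4$, taking $\varepsilon=1/(8\sqrt b)$ shows that a point test with no loss of value may have to keep $b^2/32$ entries.

## 5 Conclusion

For i.i.d. minibatches and bounded costs, bounds on the dual variables chosen in advance reduce OT to a problem of linear size at any fixed additive accuracy. This holds uniformly for $\eta\in[0,1]$ and for any fixed number of marginals. The results are theoretical. We report no experiments, and our constants are too large to guide practical parameter choices. The optimal exponent of $1/\varepsilon$ for the point test lies between 2 and 6. We leave open its value, the best dependence on $N$, and the case of a cost that changes during training.

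## 6 Supplementary material

### 6.1 Proof of Lemma 1

The function $\psi$ is convex, nondecreasing, and constant on $(-\infty,-N-1]$. If $f\in[-L,2]^V$ and $f_v=-L$, then every entry $e\ni v$ satisfies
$$
f(e)-c_e\le-L+2(N-1)=-N-1.\tag{7}
$$
In particular, (2) is feasible. Its objective is strictly concave, so the maximizer is unique.

(a) The vector $g$ maximizes $\langle m,f\rangle-\Phi(f)$, where $\Phi$ is $\delta$-strongly convex and does not depend on $m$. Adding the optimality conditions for $m$ and $m'$ gives $\delta\|g-g'\|_2^2\le\langle m-m',g-g'\rangle$. Now apply Cauchy–Schwarz.

(b) If $m_v=0$, lowering $f_v$ strictly increases the objective, so $g_v=-L$. By (7), the objective on $\{f_v=-L\}$ does not involve $x_v$.

(c) The case $\eta=0$ is feasibility. Let $\eta>0$. The entries $e\ni v$ with $g(e)-c_e\le-N-1$ contribute at most $b^{N-1}b^{1-N}=1$ to the sum. If there are other entries, then $g_v>-L$ by (7), so the left derivative of the objective in coordinate $v$ is nonnegative. Their total contribution is therefore at most $m_v-\delta(g_v+L)\le1$.

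(d) We first find a maximizer $f^\star\in[-1,2]^V$ of $D$. For $\eta>0$, any maximizer satisfies
$$
f^\star_v=-\eta\log\Big(b^{1-N}\sum_{e\ni v}\exp\frac{f^\star(e\setminus\{v\})-c_e}{\eta}\Big).
$$
For $\eta=0$, it satisfies $f^\star_v=\min_{e\ni v}\big(c_e-f^\star(e\setminus\{v\})\big)$. In both cases, two potentials of the same color differ by at most $1$, and $b^{-1}\sum_vf_v^\star=\mathcal S_\eta\in[0,1]$. Add constants to the colors, with sum zero, so that each color has mean $\mathcal S_\eta/N$. Then $f^\star\in[-1,2]^V$.

Put $W(f)=\sum_vf_v+\eta b-\sum_e\psi(f(e)-c_e)$. We have $W\le bD$ everywhere. Equality holds at $f^\star$, because $f^\star(e)-c_e\ge-N-1$. On the box, $W$ exceeds the objective of (2) by a fixed constant plus
$$
\sum_v\Big[(1-m_v)(f_v+L)+\frac\delta2(f_v+L)^2\Big].
$$
This sum lies between $0$ and $C\sum_v(1-m_v)+C\delta b$. The optimality of $g$ thus gives
$$
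bD(g)\ge W(g)\ge b\,\mathcal S_\eta-C\sum_v(1-m_v)-C\delta b.
$$
Since $\mathbb E(1-m_v)=\delta/2$, the claim follows. ∎

### 6.2 Proof of Lemma 2

Let $T$ be the face placed at $z$. The numbers $d_v$ do not depend on $x_T$ or on $m$. If the points $x_R$ are fixed and $g$ changes to $g'$, then $G$ changes by at most
$$
\sum_vd_v|g_v-g'_v|\le\|d\|_2\|g-g'\|_2.\tag{8}
$$

*The mean.* When $x_T$ is random like the other points, (3) gives $\mathbb EG\ge\delta_{|J|}\lambda$. To move $x_T$ to $z$, lower the masses of $T$ to zero, change the points, and restore the masses. By Lemma 1(a) and (b), this moves $g$ by at most $2\sqrt N/\delta$. Hence (8) gives
$$
\mathbb E_zG\ge\delta_{|J|}\lambda-2\sqrt N\,\sigma/\delta.\tag{9}
$$

*The variance.* Under $\mathbb P_z$, the pairs $(x_v,m_v)$ are independent. We use the following form of the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). If each $G_v$ is a function of the pairs other than $(x_v,m_v)$, then $\operatorname{Var}_zG\le\sum_v\mathbb E_z(G-G_v)^2$.

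Let $G_v^0$ be $G$ evaluated with $m_v=0$. Let $G_v$ be $G_v^0$ with the terms $R\ni v$ removed. By Lemma 1(b), $G_v$ does not depend on $(x_v,m_v)$. By (4), $|G^0_v-G_v|\le Bd_v$.

For fixed $x$, Lemma 1(a) and (8) show that $G$ is $(\|d\|_2/\delta)$-Lipschitz in $m$. Write $\partial_v$ for its partial derivative in $m_v$. By Cauchy–Schwarz,
$$
(G-G_v^0)^2\le\int_0^1(\partial_vG)^2\big|_{m_v=t}\,dt.
$$
The law of $m_v$ has density $\delta$ on $(0,1)$, so
$$
\mathbb E_z(G-G_v^0)^2\le\delta^{-1}\,\mathbb E_z\big[\mathbf 1[m_v<1]\,(\partial_vG)^2\big].
$$
Condition on $x$ and on the set $U=\{v:m_v<1\}$. Then $m_U$ is uniform on $[0,1]^U$. On this cube $G$ is Lipschitz, so it is differentiable almost everywhere, with $\sum_{v\in U}(\partial_vG)^2\le\|d\|_2^2/\delta^2$. Summing over $v$ gives
$$
\operatorname{Var}_zG\le2(\delta^{-3}+B^2)\,\sigma^2.\tag{10}
$$

Finally, Cauchy–Schwarz gives $\mathbb E_z[G\mid A]\ge\mathbb E_zG-\sqrt{\operatorname{Var}_zG/\pi}$. Combining this with (9) and (10) proves the lemma. ∎

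### 6.3 The error due to discarding entries

**Lemma 3.** *For either test and every batch, $D=\widetilde D$ on $\mathcal P(x)$ if $\eta=0$. If $\eta\in(0,1]$, then the expectation over the choices in (5) satisfies*
$$
\mathbb E\sup_{f\in\mathcal P(x)}|D(f)-\widetilde D(f)|\le\frac C\kappa\sqrt{\frac1b\sum_es_e}.
$$

*Proof.* If $\eta=0$, every discarded entry satisfies $f(e)\le\omega_e\le c_e$ on $\mathcal P(x)$.

Let $\eta>0$, and let $\xi_e$ indicate that $e$ is kept. Entries with $s_e=1$ cause no error, so the sums below run over the other entries, for which $s_e=\kappa Q_e$. Define
$$
h_e(y)=\eta\exp\big((\min(y,\omega_e)-\omega_e)/\eta\big).
$$
This function is $1$-Lipschitz and takes values in $[0,1]$. On $\mathcal P(x)$ we have
$$
b\big(D(f)-\widetilde D(f)\big)=\kappa^{-1}\sum_e(\xi_e-s_e)\,h_e(f(e)).
$$

Let $r_e$ be independent random signs. Symmetrization bounds the expected supremum of the absolute value of the last sum by $2\,\mathbb E\sup_f|\sum_er_e\xi_eh_e(f(e))|$. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) states that applying $1$-Lipschitz maps that vanish at $0$ to the coordinates multiplies such an expectation by at most $2$. We use it conditionally on $\xi$, with the maps $h_e-h_e(0)$. Since $|f_v|\le3N$, we obtain the bound
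$$
2\,\mathbb E\Big|\sum_er_e\xi_eh_e(0)\Big|+12N\sum_v\mathbb E\Big|\sum_{e\ni v}r_e\xi_e\Big|
\ \le\ 2\sqrt{\sum_es_e}+12N\sum_v\sqrt{\sum_{e\ni v}s_e}.
$$
By Cauchy–Schwarz, the right side is at most $C\sqrt{b\sum_es_e}$. ∎

Lemma 3 proves conclusion (iii) of both theorems. For conclusion (ii), put
$$
\ell_1=\mathbb E\Big[\mathcal S_\eta-\max_{\mathcal P(x)}D\Big],\qquad \ell_2=\mathbb E\sup_{\mathcal P(x)}|D-\widetilde D|,
$$
with $\ell_2=0$ when $\eta=0$. Every random $f\in\mathcal P(x)$ satisfies
$$
\mathbb E[\mathcal S_\eta-D(f)]\le\ell_1+2\ell_2+\mathbb E[\widetilde{\mathcal S}_\eta-\widetilde D(f)].\tag{11}
$$
Also $\mathbb E|\mathcal S_\eta-\widetilde{\mathcal S}_\eta|\le\ell_1+\ell_2$. It therefore suffices to prove $\ell_1,\ell_2\le C\delta$ and to take $\delta$ a small multiple of $\varepsilon$.

To bound $\ell_1$ we use the following fact. Lowering potentials can only decrease the exponential terms, and it preserves the constraints at $\eta=0$. Hence
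$$
f\le g\quad\Longrightarrow\quad D(f)\ge D(g)-\|g-f\|_1/b.\tag{12}
$$

### 6.4 Proof of Theorem 1

*Number of kept entries.* The probability $s_e$ is a function $s(x,y)$ of the two points. Fix a slot $u$ of color 1 at a point $z$. The other color is symmetric. Apply Lemma 2 with $J=\{2\}$ and $a(y)=s(z,y)$. Then $\lambda$ is the expected number of kept entries containing $u$. Since $a\le1$, we have $\sigma^2\le\lambda$.

Let $A=\{g_u>\theta(z)\}$. By (4), $\mathbb P_z(A)\ge\delta/B$. On $A$, a slot $v$ contributes to $G$ only if $g_v>\theta(x_v)$, and then $g_u+g_v>\omega_{\{u,v\}}$.

If $\eta=0$, Lemma 1(c) forces $\omega_{\{u,v\}}<c_{\{u,v\}}$ for such a slot. Thus $a(x_v)=0$, and $G=0$ on $A$.

If $\eta>0$, such a slot satisfies $a(x_v)\le\kappa Q_{\{u,v\}}\le\kappa\,bP_{\{u,v\}}(g)$. Lemma 1(c) and (4) then give $G\le2B\kappa$ on $A$.

In both cases, Lemma 2 yields
$$
\delta\lambda\le2B\kappa+C\delta^{-2}\sqrt\lambda.
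$$
Hence $\lambda\le C(\kappa/\delta+\delta^{-6})\le C\delta^{-6}$, which proves (i).

*Error.* The vector $f_v=\min(g_v,\theta(x_v))$ lies in $\mathcal P(x)$, and (3) gives $\mathbb E\|g-f\|_1\le4\delta b$. By (12) and Lemma 1(d), $\ell_1\le C\delta$. By Lemma 3, Jensen's inequality and (i), $\ell_2\le C\kappa^{-1}\delta^{-3}=C\delta$. ∎

### 6.5 Proof of Theorem 2

We count irreducible faces by induction from large common parts to small ones, in the spirit of the sunflower argument of Erdős and Rado (1960).

*Step 1: counting irreducible faces.* Fix $s\ge2$ and write $q=\delta_{s-1}$. Assume for now that
$$
\delta_s\le q^2/(4B).\tag{13}
$$
Let $I$ be a set of $s$ colors, and let $z$ be a pattern on a subset of $I$. Let $\lambda(z,I)$ be the expected number of irreducible faces with color set $I$ that contain a given face placed at $z$. Let $\Gamma_j$ be the maximum of $1$ and the supremum of $\lambda(z,I)$ over all such $I$ and all $z$ of size at least $j$. Then $\Gamma_s=1$. We claim that
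$$
\Gamma_j\le A_0\,q^{-6}\,\Gamma_{j+1}\qquad(1\le j<s),\tag{14}
$$
where $A_0\ge4B$ depends only on $N$.

Fix $I$ and a pattern $z$ of size $j<s$, placed on a face $T$. Apply Lemma 2 with $J$ the remaining colors of $I$ and with
$$
a(y)=\mathbf 1[(z,y)\text{ is irreducible}].
$$
Then $\lambda=\lambda(z,I)$, and
$$
\sigma^2=\mathbb E\sum_{R,R'}|R\cap R'|\,a(x_R)\,a(x_{R'}).
$$
Condition on $x_R$ and fix a nonempty $U\subseteq R$. If $R'\cap R=U$, then the points of $R'\setminus U$ are independent of $x_R$. The expected sum of $a(x_{R'})$ over these faces is therefore at most $\lambda((z,x_U),I)\le\Gamma_{j+1}$. Summing over $U$ and $R$ gives
$$
\sigma^2\le N2^N\,\Gamma_{j+1}\,\lambda.\tag{15}
$$

Let $A=\{g(T)>\theta(z)\}$. By (4), $\mathbb P_z(A)\ge q/B$. If $(z,x_R)$ is irreducible, then $\theta(z,x_R)<\theta(z)+\theta(x_R)$. On $A$ this implies
$$
\big(g(R)-\theta(x_R)\big)_+\le\big(g(T\cup R)-\theta(z,x_R)\big)_+.
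$$
Given $x_R$, the right side has expectation at most $2\delta_s$ by (3). Thus $\mathbb E_z[G\mathbf 1_A]\le2\delta_s\lambda$. With (13), this gives
$$
\mathbb E_z[G\mid A]\le2B\delta_s\lambda/q\le q\lambda/2.
$$
On the other hand, $\delta_{|J|}\ge q$ and $\delta\ge q$, so Lemma 2 gives
$$
\mathbb E_z[G\mid A]\ge q\lambda-C\sigma q^{-2}.
$$
Hence $\lambda\le Cq^{-3}\sigma$. Squaring and using (15) proves (14).

Let $n_s$ be the expected number of irreducible faces of size $s$. Iterate (14), then sum over the color set and over the $b$ slots of one of its colors. We obtain
$$
n_s\le2^Nb\,\big(A_0\,\delta_{s-1}^{-6}\big)^{s-1}.\tag{16}
$$

*Step 2: choosing the levels.* The right side of (16) does not involve $\delta_s$. We may therefore set
$$
\delta_1=\delta,\qquad\delta_s=\delta\,\big(\delta_{s-1}^6/A_0\big)^{s-1}\quad(2\le s\le N).
$$
These levels decrease and satisfy (13). Since $n_1=Nb$, we have
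$$
n_s\le2^Nb\,\delta/\delta_s\qquad(1\le s\le N).\tag{17}
$$
Moreover, $\delta_s$ is a constant depending on $N$ times $\delta^{a_s}$, where $a_1=1$ and $a_s=1+6(s-1)a_{s-1}$. By induction, $a_s\le7^{s-1}(s-1)!$.

*Step 3: moving $g$ into the polytope.* Define
$$
f_v=\max\Big(-3N,\ g_v-\sum_{S\ni v,\ S\text{ irreducible}}\big(g(S)-\theta(x_S)\big)_+\Big).
$$
Then $f\le g$. Let $S$ be irreducible. If all coordinates of $f$ on $S$ equal $-3N$, then $f(S)\le\theta(x_S)$ by (4). Otherwise, some coordinate has been lowered by at least $(g(S)-\theta(x_S))_+$, and again $f(S)\le\theta(x_S)$. Thus $f\in\mathcal P(x)$.

Irreducibility depends only on $x_S$, so (3) and (17) give
$$
\mathbb E\|g-f\|_1\le\sum_{s=1}^N2s\,\delta_s\,n_s\le C\delta b.
$$
By (12) and Lemma 1(d), $\ell_1\le C\delta$.

*Step 4: the kept entries.* If $\eta=0$, then $g(e)\le c_e$ always, so (3) forces $\theta(x_e)<c_e$. No entry is kept, and the screened problem consists of the face inequalities alone.

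Let $\eta>0$. Given $x_e$, the event $g(e)>\theta(x_e)$ has probability at least $\delta_N/B$. On this event, $bP_e(g)\ge Q_e$. Therefore
$$
Q_e\le\frac B{\delta_N}\,\mathbb E\big[bP_e(g)\,\big|\,x_e\big].
$$
Summing Lemma 1(c) over the slots of one color gives $\sum_ebP_e(g)\le2b$. Hence $\mathbb E\sum_eQ_e\le Mb$, where $M=2B/\delta_N$.

Choose $\kappa=M/\delta^2$. The expected number of kept entries is at most $\kappa Mb$, and Lemma 3 gives $\ell_2\le C\sqrt{M/\kappa}=C\delta$. Together with (17), the expected size is at most $Cb\,\delta^{-2}\delta_N^{-2}$. Taking $\delta=\varepsilon/C$ proves the theorem, with $p_N=2a_N+2\le7^NN!$. ∎

### 6.6 Proof of Proposition 1

Write $P=P(\hat f)$. We have $\hat f(e)=c_e+\eta\log(b^NP_e)$. The marginal constraints on $P^\star$ give $b^{-1}\sum_v\hat f_v=\sum_eP_e^\star\hat f(e)$. Substituting both into (1) yields
$$
\mathcal S_\eta-D(\hat f)=\eta H,\qquad H=\sum_e\Big(P^\star_e\log\frac{P_e^\star}{P_e}-P_e^\star+P_e\Big).
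$$
Apply the standard inequality $3(y-1)^2\le(2y+4)(y\log y-y+1)$ at $y=P^\star_e/P_e$, and then Cauchy–Schwarz. With $w=\|P-P^\star\|_1$, we get
$$
w^2\le\Big(\frac23\|P^\star\|_1+\frac43\|P\|_1\Big)H\le\Big(2+\frac43w\Big)H.
$$
Thus $w\le\sqrt{2H}+4H/3$, and Jensen's inequality gives the first claim. Taking a marginal does not increase the $\ell_1$ distance, which gives the second. ∎

### 6.7 Proof of Proposition 2

(a) Let $\theta_-<\theta_+$ be the two values at which the expectation in (3) equals $2\delta_s$ and $\delta_s$. Choose $\hat\theta$ so that an empirical version of this expectation equals $3\delta_s/2$. Suppose that the empirical values at $\theta_-$ and $\theta_+$ each have error less than $\delta_s/2$. By monotonicity, $\hat\theta$ then lies between these two points, so it satisfies (3). The samples at these points lie in $[0,B]$, and Hoeffding's inequality gives the first claim.

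For the second claim, we share the rehearsals between points. From $k$ independent rehearsal batches, estimate the expectation at a point $z$ by
$$
\frac n{bk}\sum_{\text{batches}}\ \sum_{v:\,x_v=z}(g_v-\theta)_+,
$$
where $v$ has the color of $z$. This estimate is unbiased. The number of occurrences of $z$ in a batch has second moment at most $2b/n$. The variance at $\theta_\pm$ is therefore at most $2B^2n/(bk)$. With $k=\lceil Cn/(b\delta^2)\rceil$, Chebyshev's inequality shows that $\hat\theta\in[\theta_-,\theta_+]$ with probability at least $3/4$. Take the median of $O(\log n)$ repetitions and a union bound over the $2n$ points.

(b) Up to a constant, $b$ times the screened objective can be written on $[-3N,2]^V$ as
$$
F(f)=\sum_vf_v-\sum_{i=1}^{n_*}\phi_i(f(S_i)),
$$
where $n_*\ge Nb$ is the size. Each $\phi_i$ is either an increasing exponential or the convex indicator of an upper bound.

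For an indicator, let $\tau_i$ be the bound. For an exponential, let $\tau_i$ be the larger of $-3N|S_i|$ and the point where its slope is $1$. In both cases $\tau_i\ge-3N|S_i|$. On $[-3N|S_i|,\infty)$, the function
$$
\bar\phi_i(y)=\phi_i(\min(y,\tau_i))+(y-\tau_i)_+
$$
is convex, $1$-Lipschitz and at most $\phi_i$. Let $\bar F\ge F$ be the corresponding objective.

Any $f$ in the box can be converted in time $O_N(n_*)$ into $f'$ with $F(f')\ge\bar F(f)$. To do so, visit each $i$ and lower coordinates in $S_i$, within the box, until their sum is at most $\tau_i$. The total decrease is at most $\sum_i(f(S_i)-\tau_i)_+$. The result satisfies $f'(S_i)\le\min(f(S_i),\tau_i)$ for all $i$, which gives $F(f')\ge\bar F(f)$ and $f'\in\mathcal P(x)$.

It remains to maximize $\bar F$. Coordinate $v$ of a supergradient is bounded in absolute value by $k_v=1+|\{i:v\in S_i\}|$. Run $t$ steps of projected supergradient ascent, with step size $(3N+2)/(k_v\sqrt t)$ in coordinate $v$. By the regret bound of Zinkevich (2003), applied to each coordinate, the average iterate has error at most
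$$
(3N+2)\sum_vk_v/\sqrt t\ \le\ Cn_*/\sqrt t.
$$
Taking $t=\lceil C(\Delta/\varepsilon)^2\rceil$ makes the expected error in $\widetilde D$ at most $\varepsilon$. Each step costs $O_N(n_*)$ operations. The last assertion follows from (11). ∎

### 6.8 Proof of Proposition 3

Let $K=\lceil128\varepsilon^2b\rceil\ge2$ and $r=b/K$, so that
$$
1\le\frac1{256\varepsilon^2}\le r\le\frac1{128\varepsilon^2}.
$$
Let both distributions be uniform on $\{1,\dots,K\}$, with cost $\mathbf 1[x\ne y]$. Let $Z_k$ be the number of source points of type $k$ minus the number of target points of type $k$. Then $\mathcal S_0=(2b)^{-1}\sum_k|Z_k|$.

Each $Z_k$ is a sum of $b$ independent symmetric variables in $\{-1,0,1\}$. Its variance is $\rho^2=2r(1-1/K)\ge r\ge1$, and its fourth moment is at most $\rho^2+3\rho^4\le4\rho^4$. Hölder's inequality gives
$$
\gamma:=\mathbb E|Z_k|\ge\rho/2\ge\sqrt r/2.
$$

Call a type *open* if its two ceilings have positive sum, and let $\zeta$ be the fraction of open types. Consider any dual feasible $f$ that respects the ceilings.

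For a type that is not open, the sum of its potentials is at most the sum of their ceilings. This upper bound has nonpositive expectation, since each side has $r$ points of that type on average.

For an open type $k$, pair as many sources with targets of that type as possible. Each pair contributes at most $0$ by feasibility. Each of the $|Z_k|$ remaining points contributes at most $2$.

The expected optimum under the ceilings is therefore at most $2\zeta\gamma/r$, whereas $\mathbb E\,\mathcal S_0=\gamma/(2r)$. If $\zeta\le1/8$, the expected loss is at least
$$
\frac\gamma{4r}\ge\frac1{8\sqrt r}>\varepsilon,
$$
contrary to the assumption. Hence $\zeta>1/8$. Each open type contributes $r^2$ surviving entries in expectation, for a total of at least $\zeta Kr^2\ge br/8\ge b/(2048\,\varepsilon^2)$. ∎
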